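# ON THE EXISTENCE OF COMPLETE BARRIERS FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limit points of the barrier method solve the underlying equilibrium problem, even without monotonicity. We study the converse for differentiable bifunctions. Call a barrier *complete* if, for every problem whose derivative is locally Lipschitz, every solution at which this derivative is nonzero is a limit point of the method. We construct $C^\infty$ complete barriers for all strongly convex bodies in $\mathbb R^n$, and for all closed convex sets with interior in $\mathbb R^2$ and $\mathbb R^3$. None exists for a polyhedron of dimension at least five, or for the unit ball of an infinite-dimensional Hilbert space. On the Euclidean ball of dimension $n\ge5$, the critical Hölder exponent for this property lies between $1-\frac1{n-2}$ and $1-\frac1n$.

*2010 Mathematics Subject Classification.* 90C33, 47J20, 90C51, 52A20.

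*Key words and phrases.* Equilibrium problems, non-monotone bifunctions, barrier method, degenerate solutions, nested convex sets.

## 1. Introduction

Let $W$ be a closed convex set with nonempty interior and nonempty boundary $\Gamma$ in a reflexive Banach space $E$. Given $\phi:W\times W\to\mathbb R$ with $\phi(x,x)=0$, the equilibrium problem (EP) asks for $x^*\in W$ such that
$$\phi(x^*,y)\ge0\quad\forall y\in W.\tag{1.1}$$
A *barrier* is a convex lower semicontinuous function $B:\operatorname{int}W\to[0,+\infty)$ that tends to $+\infty$ at $\Gamma$. For $\tau>0$, the penalized problem $EP_\tau$ asks for $x\in\operatorname{int}W$ such that
$$\phi(x,y)+\tau\big(B(y)-B(x)\big)\ge0\quad\forall y\in\operatorname{int}W.\tag{1.2}$$

Bianchi, Konnov and Pini [2, Theorem 3.3] proved, under a weak coercivity condition and without monotonicity, that these problems are solvable and that weak limit points of their solutions, as $\tau\downarrow0$, solve (1.1). When $W$ is bounded, their result applies to every barrier.

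The freedom in the choice of $B$ suggests a converse question. *Can one barrier, depending on $W$ alone, yield all the solutions of all problems on $W$?* The converse results known to us concern solutions with some stability, such as isolated sets of local minimizers [7] or nondegenerate critical points [1]. A non-monotone problem may also have solutions that disappear under arbitrarily small perturbations, and the usual barriers can miss them (Example 2.1).

In this paper we answer the question for solutions at which the derivative $F$ of $\phi$ in its second variable does not vanish. Some restriction of this kind is necessary (Example 2.2). For locally Lipschitz $F$, the answer depends on the geometry of $W$:

- it is affirmative for strongly convex bodies of any finite dimension (Corollary 3.2), and for every $W$ of dimension two or three (Theorem 3.3);
- it is negative if $W$ has an exposed face of dimension at least four, even for quadratic $F$ (Theorem 4.1);
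- it is negative for the ball of an infinite-dimensional Hilbert space (Theorem 4.3).

On the ball of $\mathbb R^n$ we also determine the necessary Hölder regularity of $F$ up to an error $O(n^{-2})$ in the exponent (Theorem 4.2). Polyhedra of dimension four remain undecided.

## 2. Basic preliminaries

We denote the norm by $|\cdot|$ and the closed unit ball by $U$. In a Hilbert space, $P_K$ is the projection onto a closed convex set $K$. The sublevel sets
$$\ell_\sigma=\{x\in\operatorname{int}W:B(x)\le\sigma\}$$
of a barrier are convex and closed in $E$. We assume $\dim E\ge2$, and all problems will satisfy the following assumption.

**(A)** *The function $\phi(\cdot,y)$ is weakly sequentially upper semicontinuous, $\phi(x,\cdot)$ is convex, and there is a continuous map $F:W\to E^*$ such that*
$$\lim_{t\downarrow0}t^{-1}\phi(x,x+t(y-x))=\langle F(x),y-x\rangle\quad\forall x,y\in W.$$

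Then $x^*$ solves (1.1) if and only if $\langle F(x^*),y-x^*\rangle\ge0$ on $W$, and $x$ solves $EP_\tau$ if and only if $-F(x)\in\tau\partial B(x)$. In $\mathbb R^n$, every continuous $F$ arises from $\phi(x,y)=\langle F(x),y-x\rangle$.

We use the following terms:

(a) a solution $x^*$ is *active* if $F(x^*)\ne0$, in which case $x^*\in\Gamma$;

(b) a *barrier point* is a solution of $EP_\tau$ for some $\tau>0$;

(c) $B$ *attains* $x^*$ if $x^*$ is the weak limit of solutions of $EP_{\tau_k}$ for some sequence $\tau_k\downarrow0$;

(d) $B$ is *complete* if it attains every active solution of every problem on $W$ with locally Lipschitz $F$.

**Example 2.1.** Let $W=U\subset\mathbb R^2$, let $|x^*|=1$, and let $J$ be the rotation by a right angle. For $F(x)=-x+|x-x^*|^2Jx$, the point $x^*$ is an isolated active solution. It disappears when $\varepsilon Jx$ is added to $F$, for any $\varepsilon>0$. If $B$ is radial, for instance $B(x)=-\ln(1-|x|^2)$, the only barrier point is the origin.

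**Example 2.2.** Let $W=U\subset\mathbb R^n$ and $F(x)=(1-|x|^2)v$ with $|v|=1$. All points of $\Gamma$ are solutions, and none is active. Whatever $B$ is, a barrier point $x$ minimizes $\langle v,\cdot\rangle$ on $\ell_{B(x)}$. Hence no point of $\Gamma$ other than $-v$ is attained.

The first lemma reduces the method to the geometry of the sets $\ell_\sigma$.

**Lemma 2.3.**

(i) *If $x$ is a barrier point and $\sigma=B(x)$, then*
$$x\in\ell_\sigma,\qquad\langle F(x),y-x\rangle\ge0\quad\forall y\in\ell_\sigma.\tag{2.1}$$
*In a Hilbert space this means that $x=P_{\ell_\sigma}(x-F(x))$.*

(ii) *Let $E=\mathbb R^n$. If an active solution $x^*$ is the limit of points $x_k$, each satisfying (2.1) for some $\sigma$, then $B$ attains $x^*$.*

*Proof.* Part (i) is the subgradient inequality. In (ii) we have $B(x_k)\to+\infty$, and $-F(x_k)$ is normal to $\ell_{B(x_k)}$ at $x_k$. For large $k$, this normal is nonzero and the normal cone is generated by $\partial B(x_k)$ [12, Corollary 23.7.1]. So $x_k$ solves $EP_{\tau_k}$ for some $\tau_k>0$. For a fixed $y\in\operatorname{int}W$,
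$$\tau_k(B(x_k)-B(y))\le\langle F(x_k),y-x_k\rangle.$$
The right side is bounded, so $\tau_k\to0$, and we pass to a decreasing subsequence. □

**Lemma 2.4.** *Let $\mathcal K$ be a family of nonempty closed convex sets in a Hilbert space, totally ordered by inclusion, and fix a point $y$. If $K\subset K'$ belong to $\mathcal K$, then*
$$|P_Ky-P_{K'}y|^2\le\operatorname{dist}(y,K)^2-\operatorname{dist}(y,K')^2.\tag{2.2}$$
*The points $P_Ky$ for which $\operatorname{dist}(y,K)^2$ lies in a given interval of length $b$ are covered by at most $1+b/\delta^2$ closed balls of radius $\delta$.*

*Proof.* The classical inequality (2.2) follows from $\langle y-P_{K'}y,P_Ky-P_{K'}y\rangle\le0$. For the second claim, divide the interval into pieces of length at most $\delta^2$. □

The function $\sigma\mapsto\operatorname{dist}(y,\ell_\sigma)$ is convex. Hence (2.2) and the nonexpansiveness of projections show that $P_{\ell_\sigma}y$ is jointly continuous in $(y,\sigma)$ for $\sigma>\inf B$.

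Now let $E=\mathbb R^n$. A *block* is a finite chain $K_1\subset\dots\subset K_N$ of nonempty compact convex subsets of $\operatorname{int}W$, together with a tolerance $\eta>0$. A barrier *realizes* the block if there are levels $\inf B<\sigma_1<\dots<\sigma_N$ with
$$K_i\subset\ell_{\sigma_i}\subset K_i+\eta U.$$
A family of blocks is *rich* if every compact subset of $\operatorname{int}W$ lies in the first set of one of its blocks. The next lemma is an elementary approximate form of convex interpolation; compare [4, 6].

**Lemma 2.5.** *Given a sequence of rich families, there is a $C^\infty$ barrier that realizes a block from each of them.*

*Proof.* Choose the blocks successively so that they form one chain $K_1\subset K_2\subset\cdots$ and every compact subset of $\operatorname{int}W$ lies in some $K_i$. Take $\eta_i>0$, at most the tolerance attached to $K_i$, with $K_i+\eta_iU\subset\operatorname{int}W$.

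Let $g_i$ be the mollification of $\operatorname{dist}(\cdot,K_i+\frac{\eta_i}4U)$ at radius $\eta_i/4$. This function is smooth, convex and nonnegative. It vanishes on $K_i$ and is at least $\eta_i/2$ outside $K_i+\eta_iU$. Starting from $\sigma_0=0$, put
$$\sigma_i=\sigma_{i-1}+1+\max_{K_i}\sum_{j<i}a_jg_j,\qquad a_i=4\sigma_i/\eta_i.$$
The sum $B=\sum_ia_ig_i$ is locally finite on $\operatorname{int}W$. It is less than $\sigma_i$ on $K_i$ and at least $2\sigma_i$ outside $K_i+\eta_iU$. Since $\sigma_i\to+\infty$, it is a barrier. □

## 3. The construction of complete barriers

In this section $E=\mathbb R^n$. The idea of the first construction is to give the sublevel sets approximate corners. A corner near $x^*$ traps a barrier point if its normal cone is wider than the local oscillation of $F$. The difficulty is to place corners near every boundary point while keeping the sets nested.

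**Theorem 3.1.** *For every $W$ there is a $C^\infty$ barrier which, for every problem satisfying* **(A)**, *attains each point $x^*\in W$ with the following properties:*

(i) *for some $c>0$, $\langle F(x^*),y-x^*\rangle\ge c|y-x^*|^2$ for all $y\in W$ near $x^*$;*

(ii) *$|F(x)-F(x^*)|=o(|x-x^*|^{1-1/n})$ as $x\to x^*$.*

*Proof.* We may suppose that $2U\subset W$. For each integer $k$ such that $S_k=\Gamma\cap kU$ is nonempty, let $\Sigma_k$ consist of the pairs $(x,u)$, where $x\in S_k$ and $u$ is a unit outer normal at $x$, such that
$$\langle u,x'-x\rangle\le-|x'-x|^2/k^2\quad\forall x'\in S_k.$$
Put $h=\kappa\delta^{1-1/n}$ and $\rho=k^2h$, where $\kappa=\kappa(n,k)>0$ is fixed below. We only use $\delta\in(0,1/2)$ so small that $\delta\le\rho$ and $kh\le1$.

*Step 1.* We construct a function $t:S_k\to[\delta,2\delta]$ with finitely many values such that
$$|t(x)-t(x')|\ge h(|x-x'|-2\delta)\quad\text{whenever }|x-x'|\le\rho.\tag{3.1}$$

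Tile $\mathbb R^n$ by half-open cubes of side $\rho$. Colour them with the numbers $0,\dots,2^n-1$ according to the parities of their coordinates. Points in distinct cubes of the same colour are more than $\rho$ apart.

The boundary of a cube $Q$ carries a connected grid with $O((\rho/\delta)^{n-1})$ nodes and mesh at most $\delta$, such that each point of $\partial Q$ is within $\delta$ of a node. A unit-speed walk around a spanning tree visits all the nodes in time at most
$$\Lambda=C_n\rho^{n-1}\delta^{2-n}.$$
We take $C_n\ge1$, so that $\Lambda\ge\rho$.

Let $\gamma_Q$ be the projection of this walk onto $W$, a $1$-Lipschitz curve. Each $x\in\Gamma\cap Q$ is the projection of a point of $\partial Q$, found on an outer normal ray from $x$. Hence $|\gamma_Q(s(x))-x|\le\delta$ for one of the finitely many visiting times $s(x)$. If $Q$ has colour $j$, set
$$t(x)=\delta+h(2j\Lambda+s(x)),\qquad x\in S_k\cap Q.$$

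For two points in the same cube, $|s(x)-s(x')|\ge|x-x'|-2\delta$. For points in cubes of different colours, $|t(x)-t(x')|\ge h\Lambda\ge h\rho$. This proves (3.1). Finally,
$$t(x)-\delta\le2^{n+1}h\Lambda=2^{n+1}C_nk^{2n-2}\kappa^n\delta,$$
and we choose $\kappa$ to make the right side equal to $\delta$.

*Step 2.* Given a compact set $K\subset\operatorname{int}W$, put $p(x)=(1-t(x))x$ and, for each value $a$ of $t$,
$$K^a=\overline{\operatorname{conv}}\big(K\cup\{p(x'):t(x')\ge a\}\big).$$
These sets are nested. They lie in the convex hull of $K\cup(1-\delta)(W\cap kU)$, which is a compact subset of $\operatorname{int}W$. With tolerance $h\delta$, they form a block.

Let $(x,u)\in\Sigma_k$ and $p=p(x)$. We claim that, for $\delta$ small in terms of $K$ and $k$,
$$\psi(y):=\langle u,y-p\rangle+h|y-p|\le2h\delta\quad\forall y\in K^{t(x)}.\tag{3.2}$$
Since $\psi$ is convex, it suffices to test the generating points.

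For $y\in K$ we have $\langle u,y-x\rangle\le-\operatorname{dist}(K,\Gamma)$ and $|p-x|\le2k\delta$. Thus $\psi(y)\le0$ for small $\delta$.

For $y=p(x')$ with $t'=t(x')\ge t=t(x)$, write $y-p=(1-t')(x'-x)-(t'-t)x$. As $\langle u,x\rangle\ge2$ and $h|x|\le1$, we get
$$\psi(y)\le(1-t')|x'-x|\big(h-|x'-x|/k^2\big)-(t'-t).$$
This is nonpositive if $|x'-x|\ge\rho$, and at most $2h\delta$ otherwise, by (3.1). The claim follows.

For each $k$ and each integer $j\ge1$, these blocks with $\delta<1/j$ form a rich family. Let $B$ be given by Lemma 2.5. Then, for each $k$, there are arbitrarily small $\delta$ such that every $(x,u)\in\Sigma_k$ has a level $\sigma$ with
$$p\in\ell_\sigma,\qquad\psi\le4h\delta\ \text{ on }\ell_\sigma.\tag{3.3}$$

*Step 3.* Let $x^*$ satisfy (i) and (ii). By (i) and convexity, it is an active solution. Rescale $\phi$ so that $u=-F(x^*)$ is a unit vector. If (i) holds for $|y-x^*|\le r$, convexity gives
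$$\langle u,y-x^*\rangle\le-c\min\{|y-x^*|^2,\ r|y-x^*|\}\quad\forall y\in W.$$
Thus $(x^*,u)\in\Sigma_k$ for a sufficiently large $k$, which we fix.

Take $\delta$, $p$ and $\sigma$ as in (3.3). By the Hartman–Stampacchia theorem [10], the variational inequality for the continuous map $F$ on the compact convex set $\ell_\sigma\cap(p+9\delta U)$ has a solution $\tilde x$. Since $|\tilde x-x^*|\le(2k+9)\delta$, property (ii) gives $|F(\tilde x)+u|\le h/2$ for small $\delta$. Therefore
$$0\le\langle F(\tilde x),p-\tilde x\rangle\le\langle u,\tilde x-p\rangle+\tfrac h2|\tilde x-p|\le4h\delta-\tfrac h2|\tilde x-p|.$$
It follows that $|\tilde x-p|\le8\delta$. The ball constraint is inactive, so $\tilde x$ satisfies (2.1). Let $\delta\to0$ and apply Lemma 2.3(ii). □

We call $W$ *strongly convex* if, for some $c>0$, we have $\langle u,y-x\rangle\le-c|y-x|^2$ for all $y\in W$, $x\in\Gamma$ and unit outer normals $u$ at $x$. Such sets are bounded. Examples are ellipsoids and, more generally, sets $\{h_1\le0,\dots,h_m\le0\}$ with strongly convex functions $h_i$ and a Slater point.

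**Corollary 3.2.** *A strongly convex set $W\subset\mathbb R^n$ has a $C^\infty$ complete barrier. Moreover, for the same barrier and every $F$ that is Hölder continuous with exponent greater than $1-1/n$:*

(i) *every active solution is attained;*

(ii) *if $F$ has no zero in $W$, the attained points are exactly the solutions of (1.1).*

*Proof.* Every active solution satisfies the hypotheses of Theorem 3.1. The reverse inclusion in (ii) is [2, Theorem 3.3]. □

In low dimension no curvature is needed. We replace the corners by a shallow paraboloid that moves along a grid.

**Theorem 3.3.** *If $n=2$ or $n=3$, every closed convex set $W\subsetneq\mathbb R^n$ with nonempty interior has a $C^\infty$ complete barrier.*

*Proof.* Cover $\Gamma$ by countably many *charts*. A chart consists of an open set $N$, Cartesian coordinates $x=(\theta,z)\in\mathbb R^{n-1}\times\mathbb R$, and a convex $M$-Lipschitz function $w:\mathbb R^{n-1}\to\mathbb R$ such that
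$$W\subset\operatorname{epi}w,\qquad W\cap N=\operatorname{epi}w\cap N.$$
A *cell* is a chart together with a cube $Q=c+[-2r,2r]^{n-1}$, with $c$ and $r>0$ rational, over which the graph of $w$ lies in $N$. There are countably many cells. When working in a cell, we translate $c$ to $0$.

*Step 1.* Fix a cell. If $n=2$, let $\gamma$ run from $-3r$ to $3r$. If $n=3$, let $\gamma$ be the polygonal path whose vertices are $r$ times
$$(-1,-3),\ (-1,3),\ (1,3),\ (1,-3),\ (3,-1),\ (-3,-1),\ (-3,1),\ (3,1).$$
It traverses the four segments $\{\pm r\}\times[-3r,3r]$ and $[-3r,3r]\times\{\pm r\}$. In both cases we parametrize $\gamma$ by arc length $s\in[0,\Lambda]$, where $\Lambda<31r$.

Let $q(v)=|v|^2/2$ for $|v|\le8r$, and $q(v)=8r|v|-32r^2$ otherwise. This function is convex and $8r$-Lipschitz. For $\varepsilon>0$, the convex functions
$$d_s(\theta)=\varepsilon\big[q(\theta-\gamma(s))+8r(32r-s)\big]$$
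are positive. They are nonincreasing and Lipschitz in $s$, uniformly in $\theta$. On $Q$ they satisfy
$$d_s\le300\varepsilon r^2,\qquad\nabla d_s(\theta)=\varepsilon(\theta-\gamma(s)).\tag{3.4}$$

Let $K\subset\operatorname{int}W$ be compact. For small $\varepsilon$, we have $K\subset\operatorname{epi}(w+d_0)$, and the compact set
$$X=\{(\theta,w(\theta)+d_s(\theta)):\theta\in Q,\ s\in[0,\Lambda]\}$$
lies in $N$, hence in $\operatorname{int}W$. Put $\eta=\varepsilon^4$ and choose $0=s_0<\dots<s_m=\Lambda$ with $d_{s_j}-d_{s_{j+1}}\le\eta$ everywhere. The sets
$$K_j=\operatorname{conv}(K\cup X)\cap\operatorname{epi}(w+d_{s_j}),$$
with tolerance $\eta$, form a block. By Lemma 2.5, there is a $C^\infty$ barrier $B$ that realizes, for every cell, such blocks with arbitrarily small $\varepsilon$.

*Step 2.* For a realized block, let $\sigma(s)$ interpolate its levels linearly at the points $s_j$, and put $L_s=\ell_{\sigma(s)}$. If $s_j\le s\le s_{j+1}$, then
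$$K_j\subset L_s\subset\operatorname{epi}(w+d_s)+2\eta U.$$
Given $\theta\in Q$ and $p\in\partial w(\theta)$, set
$$x=(\theta,w(\theta)+d_s(\theta)),\qquad\nu=(p+\varepsilon(\theta-\gamma(s)),-1),$$
$$\tilde x=P_{L_s}(x+\nu),\qquad\tilde\nu=x+\nu-\tilde x.$$
Then $\nu$ is normal to $\operatorname{epi}(w+d_s)$ at $x$, while $\tilde\nu$ is normal to $L_s$ at $\tilde x$. Both $\tilde x$ and $\tilde\nu$ depend continuously on $(\theta,p,s)$.

The set $L_s$ contains a point within $\eta$ of $x$, and $\langle\nu,y-x\rangle\le2\eta|\nu|$ for $y\in L_s$. Hence
$$(|\nu|+\eta)^2\ge|x+\nu-\tilde x|^2\ge|\nu|^2-4\eta|\nu|+|\tilde x-x|^2.$$
With a constant depending only on the cell, we obtain
$$|\tilde x-x|=|\tilde\nu-\nu|=O(\varepsilon^2).\tag{3.5}$$
In particular, for small $\varepsilon$, the vector $\tilde\nu$ is a positive multiple of a vector $(\tilde p,-1)$.

*Step 3.* Let $F$ be locally Lipschitz, and let $x^*=(\theta^*,w(\theta^*))\in N$ be an active solution. In a neighbourhood of $x^*$ in $W$, the vector $-F(x)$ is a positive multiple of $(\alpha(x),-1)$, where $\alpha$ has a Lipschitz constant $L$. Also $p^*=\alpha(x^*)\in\partial w(\theta^*)$.

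Choose a cell in this chart with $|\theta^*|_\infty\le r/2$, so small that $300Lr<1/3$ and the graph over $Q$ lies in that neighbourhood. For a unit vector $e$ and $\lambda\ge0$, the relations
$$\theta(\lambda)+p(\lambda)=\theta^*+p^*+\lambda e,\qquad p(\lambda)\in\partial w(\theta(\lambda))$$
define a continuous path starting at $(\theta^*,p^*)$, because the proximal map of $w$ is continuous. Since $|p|\le M$, there is a first $\lambda_0$ with $|\theta(\lambda_0)|_\infty=2r$. On $[0,\lambda_0]$, put
$$\Psi=\theta+\varepsilon^{-1}\big(p-\alpha(\theta,w(\theta))\big).$$
Then $\Psi(0)=\theta^*$. For all small $\varepsilon$, there is a first $\lambda_1\in(0,\lambda_0]$ with $|\Psi(\lambda_1)|_\infty=2r$. Indeed, either $\Psi=\theta$ along the whole path, or $|\Psi|\to\infty$ at some fixed $\lambda$ as $\varepsilon\to0$.

Apply Step 2 along the path and define the continuous map
$$G(\lambda,s)=\varepsilon^{-1}\big(\tilde p-\alpha(\tilde x)\big).$$
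By (3.4) and (3.5), for small $\varepsilon$,
$$|G(\lambda,s)-(\Psi(\lambda)-\gamma(s))|\le300Lr^2+O(\varepsilon)<r/2.$$

If $n=2$, the function $G(0,\cdot)$ changes sign and so has a zero. If $n=3$, suppose that $\Psi_1(\lambda_1)=2r$; the other three cases use the other three segments. Let $I$ be the interval on which $\gamma$ traverses $\{r\}\times[-3r,3r]$. On the rectangle $[0,\lambda_1]\times I$, the component $G_1$ is negative for $\lambda=0$ and positive for $\lambda=\lambda_1$. The component $G_2$ has opposite signs on the two remaining sides. By the Poincaré–Miranda theorem [11], $G$ has a zero.

At a zero of $G$, the vector $-F(\tilde x)$ is a positive multiple of $\tilde\nu$, so $\tilde x$ satisfies (2.1). Moreover,
$$|\tilde x-x^*|\le4(1+M)r+O(\varepsilon).$$
We can take $r$, and then $\varepsilon$, arbitrarily small. Lemma 2.3(ii) completes the proof. □

## 4. Obstructions to completeness

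The three results of this section rest on Lemma 2.4: the projections of one point onto all the sublevel sets occupy little room. No smoothness of the barrier is assumed.

**Theorem 4.1.** *Let $E$ be a reflexive Banach space, and let $W$ have an exposed face of dimension at least four. For every barrier there is a problem satisfying* **(A)**, *with $F$ a polynomial map of degree at most two, that has an active solution which is not attained. In particular, no polyhedron $W\subsetneq\mathbb R^n$ of dimension $n\ge5$ has a complete barrier.*

*Proof.* There is a nonconstant continuous affine function $t\ge0$ on $W$ that vanishes at five affinely independent points of $W$. Note that $t>0$ on $\operatorname{int}W$. Choose a continuous linear map $T:E\to\mathbb R^4$ sending these points to the vertices of a simplex with nonempty interior $A$. For $a\in A$ and $e\in\mathbb R^4$ with $|e|\le1$, put
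$$\lambda(x)=|Tx-a|^2+t(x),\qquad\phi(x,y)=t(y)-t(x)-\lambda(x)\langle e,Ty-Tx\rangle.$$
The function $\lambda$ is weakly continuous and **(A)** holds. There is $x^*\in W$ with $Tx^*=a$ and $t(x^*)=0$. It is an active solution, and $\lambda(x^*)=0$. It suffices to prove that, for almost every $(a,e)$, the function $\lambda$ is bounded away from zero on the barrier points.

*Step 1.* Fix $\delta=2^{-j}\le1/4$. Put $Sx=(Tx,t(x)/\delta^2)\in\mathbb R^5$, and let $K_\sigma$ be the closure of $S(\ell_\sigma)$. These nested convex sets do not depend on $(a,e)$.

Suppose that a barrier point $x$ satisfies
$$\delta^2/4<\lambda(x)\le\delta^2.\tag{4.1}$$
By Lemma 2.3(i), the vector $\nu=(\lambda(x)e/\delta^2,-1)$ is normal to $K_\sigma$ at $Sx$, where $\sigma=B(x)$. With $b=1+t(x)/\delta^2\in(1,2]$, the point $Sx$ is therefore the projection onto $K_\sigma$ of
$$Sx+b\nu=\big(Tx+b\lambda(x)\delta^{-2}e,\ -1\big).$$
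Choose $\kappa\in\delta\mathbb Z\cap[1/4,2]$ within $\delta$ of $b\lambda(x)\delta^{-2}$, and put $y=a+\kappa e$. Since $|Tx-a|\le\delta$, the point $(y,-1)$ is within $2\delta$ of $Sx+b\nu$. Writing $\pi$ for the first four coordinates, we obtain
$$|y-a|<3,\qquad\operatorname{dist}((y,-1),K_\sigma)<4,\qquad|\pi P_{K_\sigma}(y,-1)-a|<4\delta.\tag{4.2}$$

*Step 2.* Let $Y$ be the set of $(a,y)\in A\times\mathbb R^4$ that satisfy (4.2) for some $\sigma$. It is open and lies in a bounded set independent of $\delta$. By Lemma 2.4, its section at a fixed $y$ is covered by $1+16/\delta^2$ balls of radius $5\delta$ in $\mathbb R^4$. Thus $Y$ has measure $O(\delta^2)$.

The map $(a,e)\mapsto(a,a+\kappa e)$ has Jacobian at least $4^{-4}$, and there are at most $2/\delta$ values of $\kappa$. So the pairs $(a,e)$ admitting a barrier point with (4.1) lie in a set of measure $O(\delta)$. These measures are summable over $j$. By the Borel–Cantelli lemma, almost every pair admits such a point for only finitely many $j$. Since $\lambda>0$ on $\operatorname{int}W$, the assertion follows. □

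Let $\beta_n$ be the infimum of the exponents $\beta\in(0,1]$ for which some barrier on the Euclidean ball $U\subset\mathbb R^n$ attains all active solutions of all problems with $\beta$-Hölder $F$.

**Theorem 4.2.** *For $n\ge5$,*
$$1-\frac1{n-2}\le\beta_n\le1-\frac1n.$$

*Proof.* The upper bound is Corollary 3.2. For the lower bound, fix a barrier and an exponent $\frac12\le\beta<1-\frac1{n-2}$; smaller exponents are then covered as well. For $2<|a|<3$ and $|e|\le1$, put
$$x^*=a/|a|,\qquad F(x)=x-a-|x-x^*|^\beta e.$$
Then $F$ is $\beta$-Hölder and $x^*$ is an active solution.

Let $\delta=2^{-j}$ be small and put $h=\delta^\beta$. Suppose that a barrier point $x$ satisfies $\delta/2<|x-x^*|\le\delta$, and let $\sigma=B(x)$. Choose $\kappa\in\delta\mathbb Z\cap[h/2,h]$ within $\delta$ of $|x-x^*|^\beta$, and put $y=a+\kappa e$. By Lemma 2.3(i), $|P_{\ell_\sigma}y-x|\le\delta$.

The component of $y-x^*$ along $x^*$ lies between $0$ and $\operatorname{dist}(y,U)$. Its orthogonal component has norm at most $h\le\sqrt\delta$. Also $|y-x^*|\le3$ and $\operatorname{dist}(y,\ell_\sigma)\le|y-x^*|+\delta$. Consequently,
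$$|y-a|<2h,\qquad\operatorname{dist}(y,\ell_\sigma)^2<\operatorname{dist}(y,U)^2+8\delta,\qquad\Big|P_{\ell_\sigma}y-\frac a{|a|}\Big|<3\delta.\tag{4.3}$$

Consider the bounded open set of pairs $(a,y)$, $2<|a|<3$, that satisfy (4.3) for some $\sigma$. Fix $y$. As $\operatorname{dist}(y,\ell_\sigma)\ge\operatorname{dist}(y,U)$, Lemma 2.4 confines $a/|a|$ to $1+8/\delta$ balls of radius $4\delta$. Moreover, $|a|$ lies in an interval of length $4h$. So this set has measure $O(\delta^{n-2}h)$.

The change of variables from $y$ to $e$ multiplies measure by at most $(2/h)^n$, and there are at most $h/\delta$ values of $\kappa$. The pairs $(a,e)$ admitting such a barrier point therefore lie in a set of measure
$$O(\delta^{n-3}h^{2-n})=O(\delta^{\,n-3-\beta(n-2)}).$$
The exponent is positive. By the Borel–Cantelli lemma, for almost every $(a,e)$ some neighbourhood of $x^*$ contains no barrier point. □

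In infinite dimension even Lipschitz continuity is insufficient.

**Theorem 4.3.** *The unit ball of an infinite-dimensional Hilbert space has no complete barrier.*

*Proof.* Fix a barrier and put $c_i=\sqrt3\,2^{-i-1}$ for $i\ge0$, so that $\sum c_i^2=1$. We construct an orthonormal sequence $(e_i)$ and a curve $Y$ which is constant on $[c_0,+\infty)$, affine on each $[c_{j+1},c_j]$, and satisfies
$$Y(c_j)=2\sum_{i\le j}c_ie_i.$$

Choose $e_0$ arbitrarily. Once $e_0,\dots,e_j$ are chosen, $Y$ is known on $[c_j,+\infty)$ and has compact range there. By Lemma 2.4 and nonexpansiveness, the set
$$Z_j=\{P_{\ell_\sigma}Y(\rho):\rho\ge c_j,\ \ell_\sigma\ne\emptyset\}$$
is totally bounded. Cover it by finitely many balls of radius $c_{j+1}/2$. Choose $e_{j+1}$ orthogonal to their centres and to $e_0,\dots,e_j$.

Now put $x^*=\sum c_ie_i$ and $Y(0)=2x^*$. The curve $Y$ is $2$-Lipschitz. Define
$$f(x)=\sup_{i\ge0}\min\{8c_i,\ 16|\langle x-x^*,e_i\rangle|\},\qquad F(x)=x-Y(f(x)).$$
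The function $f$ is Lipschitz. It is also weakly continuous, being a uniform limit of finite maxima. Thus $F$ is Lipschitz, and $\phi(x,y)=\langle F(x),y-x\rangle$ satisfies **(A)**. Since $F(x^*)=-x^*$, the point $x^*$ is an active solution.

For $x\in Z_j$ we have $|\langle x-x^*,e_{j+1}\rangle|\ge c_{j+1}/2$, and hence
$$f(x)\ge8c_{j+1}=4c_j.\tag{4.4}$$

Let $x$ be a barrier point, so that $x=P_{\ell_{B(x)}}Y(f(x))$. We have $f(x)>0$, since otherwise $\langle x,x^*\rangle=1$, which is impossible in $\operatorname{int}U$. If $f(x)\le c_0$, then $c_j\le f(x)\le2c_j$ for some $j$. This puts $x$ in $Z_j$ and contradicts (4.4). Therefore $f>c_0$ at every barrier point. As $f$ is weakly continuous and $f(x^*)=0$, the solution $x^*$ is not attained. □

## 5. Comparison with other results

The theorems of [2] place the limit points of the method inside the solution set, and they allow an additional convex constraint that is not penalized. We have treated the opposite inclusion when the barrier represents the whole feasible set.

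For nonconvex minimization, the classical local theory approximates isolated compact sets of local minimizers; see [7, 8]. Basu and Mohammad-Nezhad [1] study critical points of the logarithmic barrier for polynomial and definable programs. They give conditions under which a nondegenerate critical point is approached, and examples in which degenerate ones are lost. The theory of essential solutions [13] concerns points that survive all small perturbations. Corollary 3.2 and Theorem 3.3 require neither nondegeneracy, isolation nor stability, and the barrier is chosen before the problem. In particular, they cover the solution in Example 2.1.

Oscillating central paths were constructed for particular convex problems in [4, 9]. The device of prescribing sublevel sets goes back to de Finetti and Fenchel [6] and is used systematically by Bolte and Pauwels [4]. That fine polyhedral approximations create clusters of equilibria near a generic equilibrium was studied by Domokos, Lángi and Szabó [5]. Inequality (3.2) is an approximate form of the supporting cone condition of Bishop and Phelps [3]. The new ingredient in Theorem 3.1 is the ordering (3.1), which lets one nested family serve all locations at once.

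Our constructions are existence results. An unstable solution is obtained along a sequence of parameters and a choice of solutions of (1.2), and we make no claim about self-concordance or computational cost. We have not determined the exact value of $\beta_n$, nor whether a polyhedron of dimension four can have a complete barrier.
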